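\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=27mm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\sat}{\mathrm{2SAT}}
\newcommand{\lp}{\mathrm{LP}}
\newcommand{\dstcon}{\mathrm{DSTCON}}
\newcommand{\psublin}{\mathrm{PsubLIN}}
\newcommand{\polylog}{\mathrm{polylog}}
\newcommand{\ol}[1]{\overline{#1}}

\begin{document}

\begin{center}
{\Large\bf A Short Proof of the Characterization Theorem\\[1mm]
for the Linear Space Hypothesis}\\[3mm]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Yamakami's linear space hypothesis (LSH) says that, for every constant
$\varepsilon<1$, no deterministic algorithm decides the satisfiability of
$n$-variable 2CNF formulas with at most three occurrences per variable
simultaneously in polynomial time and $n^{\varepsilon}\,\polylog(n)$ space. His
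characterization theorem states that LSH is equivalent to the corresponding
hypotheses for directed $s$-$t$ connectivity in graphs of degree at most three
and for $\{0,1\}$-linear programs with at most two nonzero entries per row and
three per column. We give a short, self-contained proof that covers all six size
parameters of the theorem. It uses one cycle of reductions, none of which adds an
auxiliary variable or raises a degree, and its combinatorial core is a single
inequality. By a separate argument, we show that removing the bound of three
from any of these problems leaves the hypothesis unchanged. This answers a
question left open in the original paper.

\medskip
\noindent{\bf keywords}: 2CNF satisfiability, directed connectivity,
linear space hypothesis, short reduction, sparsification
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Motivation and a Quick Outline}

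\subsection{The Linear Space Hypothesis and Its Characterizations}

Barnes, Buss, Ruzzo, and Schieber \cite{BBRS98} solved the directed $s$-$t$
connectivity problem ($\dstcon$) on $n$ vertices in polynomial time and
$n/2^{\Theta(\sqrt{\log n})}$ space. It is open whether polynomial time can be
combined with $n^{\varepsilon}$ space for a constant $\varepsilon<1$. Yamakami
\cite{Yam17,Yam23} proposed as a working hypothesis that this is impossible for
$\sat_3$, the satisfiability problem for 2CNF formulas in which each variable
occurs at most three times. He named it the \emph{linear space hypothesis} (LSH).

Our subject is the central result of that work, its \emph{characterization
theorem} \cite[Theorem 5.6]{Yam23}. It says that $\sat_3$ may be replaced in LSH
by a sparse $\{0,1\}$-linear programming problem $\lp_{2,3}$ or by the degree-$3$
connectivity problem $3\dstcon$, each with either of its two natural size
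parameters. All four conditional lower bounds of \cite[Section 6]{Yam23} are
derived through this theorem, and later papers such as \cite{Yam18,Yam22} build
on it. We restate it as Theorem \ref{main}.

\subsection{Earlier Proofs and What Is Simplified}

The original proof \cite[Propositions 5.7 and 5.8, Lemma 5.9]{Yam23} describes
unsatisfiable formulas by two types of ``contradictory chains'' and analyzes the
shortest such chain in a formula made from a graph. A variable can occur five
times in this formula, so a variable-splitting construction is needed to return
to three \cite[Proposition 4.1, Lemma 4.2]{Yam23}. Inequalities are turned into
clauses through a list of cases on their coefficients, and a further reduction
converts between size parameters.

Like that proof, ours uses the classical translations among edges, clauses, and
inequalities; see Jones, Lien, and Laaser \cite{JLL76}. It also uses the
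satisfiability criterion of Krom \cite{Kro67} and of Aspvall, Plass, and Tarjan
\cite{APT79}, which we prove in full. Neither the translations nor the criterion
is new. The simplification lies in the following points.

\begin{enumerate}
\item \emph{The criterion follows from one inequality.} Its standard proofs
either extend a partial assignment inductively \cite[Section 9.2]{Pap94} or
contract the strong components, pair them by duality, and process them in reverse
topological order \cite{APT79}. We read the set of literals reachable from a
literal as a binary number, and of two opposite literals we make the one with the
smaller number true. The verification needs no induction, components, or reversal
of paths. The resulting assignment is that of \cite{APT79} for one explicit
order. Obtaining an assignment from the transitive closure goes back to Cook and
Luby \cite{CL88}.

\item \emph{No degree ever exceeds three.} We substitute constants for $s$ and
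$t$ instead of forcing them by clauses, and we treat an inequality as a monotone
function of two literals. This removes the chain analysis, the variable
splitting, and the cases on coefficients.

\item \emph{One count serves all size parameters.} The reductions form a cycle,
and we only check that each of them at most doubles the number of constraints.
\end{enumerate}

The proof is contained in Sections \ref{sec:basic} and \ref{sec:main} and invokes
no outside theorem.

\subsection{Beyond Bounded Degree}

Whether LSH for $\sat_3$ is equivalent to LSH for unrestricted $\sat$ was left
open in \cite[Section 5.1]{Yam23}. The obstacle is that splitting variables can
turn $n$ variables into about $n^2$. Section \ref{sec:dense} proves this
equivalence, together with its analogues for the other two problems
(Theorem \ref{dense}). That section is not needed for Theorem \ref{main}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
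\section{Basic Notions and Conventions}\label{sec:basic}

Graphs are directed, and the \emph{degree} of a vertex is its indegree plus its
outdegree. We write $u\leadsto v$ if there is a path, possibly of length $0$,
from $u$ to $v$. The literal opposite to $u$ is $\ol{u}$. As in \cite{Yam23}, a
clause of a 2CNF formula has one or two literals, and the entries of a linear
program have logarithmically many bits. We consider three problems.

\medskip
\noindent{\sc 3-Bounded 2CNF Satisfiability} ($\sat_3$):
\begin{itemize}\setlength{\itemsep}{0pt}
\item[$\circ$] {\sc Instance:} a 2CNF formula with $m_{vbl}$ variables and
$m_{cls}$ clauses, in which each variable occurs between one and three times.
\item[$\circ$] {\sc Question:} does the formula have a satisfying assignment?
\end{itemize}

\noindent{\sc $(2,3)$-Entry $\{0,1\}$-Linear Programming} ($\lp_{2,3}$):
\begin{itemize}\setlength{\itemsep}{0pt}
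\item[$\circ$] {\sc Instance:} a rational system $Ay\geq b$, where $A$ has
$m_{row}$ rows with at most two nonzero entries each and $m_{col}$ columns with
at most three nonzero entries each.
\item[$\circ$] {\sc Question:} does the system have a $\{0,1\}$-solution $y$?
\end{itemize}

\noindent{\sc Degree-3 Directed $s$-$t$ Connectivity} ($3\dstcon$):
\begin{itemize}\setlength{\itemsep}{0pt}
\item[$\circ$] {\sc Instance:} a graph with $m_{ver}$ vertices, $m_{edg}$ edges,
and all degrees at most three, together with vertices $s$ and $t$.
\item[$\circ$] {\sc Question:} does $s\leadsto t$ hold?
\end{itemize}

Removing the bound of three gives the problems $\sat$, $\lp_2$, and $\dstcon$.
The two numbers attached to each problem are its \emph{size parameters}; a value
of $0$ is read as $1$. For a problem $P$ with size parameter $m$, the pair
$(P,m)$ belongs to $\psublin$ if, for some constant $\varepsilon\in[0,1)$, a
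deterministic Turing machine solves $P$ on all instances $x$ in $|x|^{O(1)}$ time
and $m(x)^{\varepsilon}\,\polylog(|x|)$ work space. \emph{LSH for $(P,m)$} is the
assertion $(P,m)\notin\psublin$, and LSH alone refers to $(\sat_3,m_{vbl})$.

An instance is \emph{lean} if it has no zero row, zero column, or isolated
vertex; every formula counts as lean.\footnote{We measure time in $|x|$, as
\cite{Yam17,Yam22} do. The full version \cite{Yam23} writes the time bound as a
polynomial in $m(x)$ and treats the two measures as interchangeable. They are so
on lean instances of the three bounded problems, whose length is polynomial in
either parameter. Since all queries in Section \ref{sec:main} are lean, our proof
applies word for word when only lean instances are admitted and time is measured
in $m(x)$.}

An oracle machine writes each query on a write-only tape, which does not count as
work space and is erased when the query is answered. A \emph{log-space reduction}
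from $P$ to $Q$ is a deterministic oracle machine that solves $P$ with oracle $Q$
in polynomial time and $O(\log|x|)$ space. It is a \emph{short reduction} from
$(P,m)$ to $(Q,m')$ if $m'(z)=O(m(x))$ for every query $z$ made on input $x$.
These are the short L-T-reductions of \cite{Yam23}. They are useful because of
the usual recomputation argument.

\begin{lemma}\label{compose}
Let a deterministic polynomial-time machine $M$ solve $P$ with oracle $Q$ in space
$s_1(x)$. Let a deterministic polynomial-time machine $N$ solve $Q$, using at most
$s_2(x)$ space on each query that $M$ makes on input $x$. Then $P$ is solvable in
polynomial time and $O(s_1(x)+s_2(x)+\log|x|)$ space. In particular, $\psublin$
is closed under short reductions.
\end{lemma}

\begin{proof}
Simulate $M$, and save its configuration whenever it begins a query $z$. Run $N$
on $z$, keeping the position of its input head but not $z$ itself. When $N$ needs
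a symbol of $z$, rerun $M$ from the saved configuration until it writes that
symbol or completes the query. No oracle call occurs during a rerun, and
$|z|\leq|x|^{O(1)}$, so the stated bounds hold. For a short reduction to a member
of $\psublin$, we may take $s_1(x)=O(\log|x|)$ and
$s_2(x)=m(x)^{\varepsilon}\,\polylog(|x|)$ with $\varepsilon<1$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The Characterization Theorem}\label{sec:main}

\subsection{A Cycle of Short Reductions}

\begin{theorem}[Yamakami]\label{main}
LSH for any one of the following six pairs is equivalent to LSH for each of the
others:
\begin{enumerate}\setlength{\itemsep}{0pt}
\item $(\sat_3,m_{vbl})$ and $(\sat_3,m_{cls})$;
\item $(\lp_{2,3},m_{col})$ and $(\lp_{2,3},m_{row})$;
\item $(3\dstcon,m_{ver})$ and $(3\dstcon,m_{edg})$.
\end{enumerate}
\end{theorem}

The theorem rests on one supporting proposition. Let $c(x)$ be the number of
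\emph{constraints} of an instance $x$, that is, of its clauses, nonzero rows, or
edges.

\begin{proposition}\label{cycle}
There are log-space reductions (1) from $3\dstcon$ to $\sat_3$, (2) from $\sat_3$
to $\lp_{2,3}$, and (3) from $\lp_{2,3}$ to $3\dstcon$, such that every query $z$
made on input $x$ is lean and satisfies $c(z)\leq 2c(x)$.
\end{proposition}

We first deduce the theorem from it.

\begin{proof}[Proof of Theorem \ref{main}]
Choose either size parameter for each of the three problems. A constraint
involves one or two variables (columns, vertices), and each of these lies in at
most three constraints. Hence $c\leq 3m$ for every parameter $m$, and $m\leq 2c$
on lean instances with at least one constraint. The three reductions of
Proposition \ref{cycle} are therefore short. They form a cycle, so by
Lemma \ref{compose} either all three chosen pairs lie in $\psublin$ or none does.
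As the choices were arbitrary, the same holds for all six pairs.
\end{proof}

\subsection{A Satisfying Assignment in Closed Form}

For reduction (3) we need the criterion of \cite{Kro67,APT79}. The
\emph{implication graph} $G_\phi$ of a 2CNF formula $\phi$ has the vertices $y$
and $\ol{y}$ for each variable $y$ of $\phi$, and the edges $(\ol{u},v)$ and
$(\ol{v},u)$ for each clause $u\vee v$. A unit clause $u$ is read as $u\vee u$
and gives the single edge $(\ol{u},u)$.

\begin{lemma}\label{criterion}
A 2CNF formula $\phi$ is satisfiable iff no variable $y$ satisfies
$y\leadsto\ol{y}\leadsto y$ in $G_\phi$.
\end{lemma}

\begin{proof}
(Only if) Under a satisfying assignment, every edge leaving a true literal enters
a true literal. So the true one of $y$ and $\ol{y}$ cannot reach the other.

(If) List the literals as $\ell_1,\ell_2,\ldots$ and define the \emph{weight} of
a literal $u$ by
\[
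  w(u)=\sum_{i\,:\,u\leadsto \ell_i}2^{i}.
\]
Literals of equal weight reach the same literals, and hence each other. Thus
$w(y)\neq w(\ol{y})$ for every variable $y$. Make the lighter of $y$ and $\ol{y}$
true. Weights do not increase along an edge, because its tail reaches everything
that its head reaches. The edges of a clause $u\vee v$ therefore give
\[
  w(u)+w(v)\;\leq\; w(\ol{v})+w(\ol{u}).
\]
So $u$ and $v$ cannot both be heavier than their opposites, and the clause is
satisfied.
\end{proof}

\subsection{The Three Reductions}

We now return to Proposition \ref{cycle}. A query with no constraints has an
immediate answer and is skipped.

\begin{proof}[Proof of Proposition \ref{cycle}]
(1) Given $(G,s,t)$, accept if $s=t$ or $(s,t)$ is an edge. Otherwise, regard the
vertices as variables, write the clause $\ol{p}\vee q$ for every edge $(p,q)$,
and substitute $s=1$ and $t=0$. Deleting the satisfied clauses and the false
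constants leaves a 2CNF formula $\phi$. It has at most one clause per edge, and
no variable occurs more often than its degree in $G$. If $s\leadsto t$, the
clauses along a path carry the value $1$ from $s$ to $t$, so $\phi$ is
unsatisfiable. If not, we satisfy $\phi$ by making true exactly the vertices
reachable from $s$. Query $\phi$ and negate the answer.

(2) Delete all clauses of the form $y\vee\ol{y}$. Reading $\ol{y}$ as $1-y$,
replace each remaining clause by the inequality saying that its literals sum to
at least $1$. Query this equivalent system, with a column for each variable that
still occurs. Every remaining clause gives one nonzero row, and a column has no
more nonzero entries than its variable has occurrences.

(3) Consider a row of $Ay\geq b$. For each of its nonzero coefficients, take the
literal $y_j$ if the coefficient of $y_j$ is positive and $\ol{y_j}$ if it is
negative. Making such a literal true can only increase the left-hand side. The
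row is thus a monotone Boolean function of at most two literals $u,v$ on distinct
variables, so it is one of
\[
  0,\qquad 1,\qquad u,\qquad v,\qquad u\wedge v,\qquad u\vee v.
\]
Evaluating the row at no more than four points tells us which. Reject if some row
is $0$, and discard the rows that are $1$. The other rows form a 2CNF formula
$\phi$ equivalent to the system, where $u\wedge v$ counts as two unit clauses.

Each row contributes at most two edges to $G_\phi$, and these meet each of its
literals $u,\ol{u},v,\ol{v}$ at most once. Since a variable appears in at most
three rows, all degrees in $G_\phi$ are at most three. No vertex is isolated,
because only variables occurring in $\phi$ are used. Query $(G_\phi,y,\ol{y})$
and $(G_\phi,\ol{y},y)$ for every variable $y$ of $\phi$, and reject iff both
answers are positive for some $y$. This is correct by Lemma \ref{criterion}.

Each construction handles one constraint at a time and numbers the surviving
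variables by rank, using a constant number of counters. It therefore runs in
polynomial time and logarithmic space.
\end{proof}

This completes the proof of Theorem \ref{main}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{LSH without Degree Bounds}\label{sec:dense}

We next extend the characterization to the unrestricted problems.

\begin{theorem}\label{dense}
Let $P$ be $\sat$, $\lp_2$, or $\dstcon$, and let $m$ be either size parameter of
$P$. Then LSH for $(P,m)$ is equivalent to LSH for $(\sat_3,m_{vbl})$.
\end{theorem}

The additional ingredient is the following proposition. It does for LSH what the
sparsification lemma of Impagliazzo, Paturi, and Zane \cite{IPZ01} does for the
exponential time hypothesis.

\begin{proposition}\label{sparsify}
If $(3\dstcon,m_{ver})\in\psublin$, then $(\dstcon,m_{ver})\in\psublin$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{dense}]
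If $(P,m)\in\psublin$, then so is its bounded version, and LSH fails by
Theorem \ref{main}. Conversely, if LSH fails, then Theorem \ref{main} and
Proposition \ref{sparsify} give $(\dstcon,m_{ver})\in\psublin$. The three
constructions in the proof of Proposition \ref{cycle} remain correct for the
unrestricted problems. Each at most doubles the number of variables (columns,
vertices) as well as the number of constraints, and its queries are lean. A query
thus has at most $4m(x)$ variables (columns, vertices), whichever parameter $m$
measures the input $x$. Applying Lemma \ref{compose} to (3), (2), and (1) in this
order puts $\lp_2$, $\sat$, and $\dstcon$ in $\psublin$ with either parameter.
\end{proof}

To prove Proposition \ref{sparsify}, we store a few reachable vertices that have
many out-neighbors. Letting a few stored vertices stand for large neighborhoods
is an idea used for undirected graphs by Barnes and Ruzzo \cite{BR96}. In the
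setting of subexponential-time algorithms, Kundu et al.\
\cite[Section 10.1]{KPSXZ26} also build a sparse graph that preserves directed
reachability from a short list of vertices and their out-neighbors.

\begin{proof}[Proof of Proposition \ref{sparsify}]
Let $\varepsilon<1$ be the space exponent of the assumed algorithm, and fix an
integer $k\geq1$ with $(1+1/k)\varepsilon<1$. Given $x=(G,s,t)$ with $n$
vertices, set $d=\lceil n^{1/k}\rceil$.

We store a set $S$ of vertices reachable from $s$, initially empty. Let $C$
consist of $s$ and all out-neighbors of members of $S$. Call a vertex \emph{rich}
if it has more than $d$ out-neighbors outside $C$. Let $H$ be the graph on the
vertices of $G$ whose edges are
\begin{itemize}\setlength{\itemsep}{0pt}
\item[$\circ$] the pairs $(s,q)$ with $q\in C-\{s\}$, and
\item[$\circ$] the edges $(p,q)$ of $G$ such that $p$ is not rich and $q\notin C$.
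\end{itemize}
Then $H$ has at most $n(d+1)$ edges. Let $R$ be the set of vertices reachable
from $s$ in $H$. It contains $C$, and all its members are reachable from $s$ in
$G$. The algorithm repeats the following round: if $R$ contains a rich vertex,
add the first such vertex to $S$; otherwise halt, accepting iff $t\in R$.

Each addition enlarges $C$ by more than $d$ vertices, so there are at most $n/d$
additions. In the last round, consider an edge $(p,q)$ of $G$ with $p\in R$.
Since $p$ is not rich, either $q\in C$ or $(p,q)$ is an edge of $H$. In both
cases $q\in R$. Hence $R$ is exactly the set of vertices reachable from $s$ in
$G$, and the answer is correct.

Only $S$ is stored. Membership in $C$, richness, and adjacency in $H$ can be
tested from $x$ and $S$ in $O(\log|x|)$ space. To test membership in $R$, replace
each vertex $p$ of $H$ by a directed cycle through $p$ and one new vertex for each
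edge end at $p$, and reattach each edge to the new vertices of its two ends. This
log-space construction preserves reachability among the old vertices, and it
yields $O(nd)$ vertices of degree at most three. One query to $3\dstcon$ thus
decides whether a given vertex lies in $R$. By Lemma \ref{compose}, the whole
algorithm runs in polynomial time and space
\[
  \bigl(n/d+(nd)^{\varepsilon}\bigr)\,\polylog(|x|)
  \;\leq\;
  \bigl(n^{1-1/k}+n^{(1+1/k)\varepsilon}\bigr)\,\polylog(|x|).
\]
Both exponents are less than $1$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{A Short Discussion and Remaining Questions}

By Theorems \ref{main} and \ref{dense}, twelve parameterized problems define the
same hypothesis. Our arguments do not decide whether it is true, and they leave
two finer questions open.

\begin{enumerate}
\item Reduction (1) negates an answer and reduction (3) makes many queries. Are
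$(\sat_3,m_{vbl})$ and $(3\dstcon,m_{ver})$ also equivalent under short many-one
reductions? This question was raised in \cite{Yam22}.

\item Proposition \ref{sparsify} keeps the space exponent below $1$ but increases
it, and its queries have superlinear size. Can the exponent be preserved? In
particular, is $(\sat,m_{vbl})$ reducible to $(\sat_3,m_{vbl})$ by one of the
short reducibilities of \cite{Yam23}, as asked in Section 7 of that paper?
\end{enumerate}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\begin{thebibliography}{99}\setlength{\itemsep}{0pt}

\bibitem{APT79}
B. Aspvall, M. F. Plass, and R. E. Tarjan. A linear-time algorithm for testing
the truth of certain quantified Boolean formulas. \emph{Inform. Process. Lett.}
8 (1979) 121--123.

\bibitem{BBRS98}
G. Barnes, J. F. Buss, W. L. Ruzzo, and B. Schieber. A sublinear space,
polynomial time algorithm for directed $s$-$t$ connectivity.
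\emph{SIAM J. Comput.} 27 (1998) 1273--1282.

\bibitem{BR96}
G. Barnes and W. L. Ruzzo. Undirected $s$-$t$ connectivity in polynomial time and
sublinear space. \emph{Comput. Complexity} 6 (1996) 1--28.

\bibitem{CL88}
S. A. Cook and M. Luby. A simple parallel algorithm for finding a satisfying
truth assignment to a 2-CNF formula. \emph{Inform. Process. Lett.} 27 (1988)
141--145.

\bibitem{IPZ01}
R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential
complexity? \emph{J. Comput. System Sci.} 63 (2001) 512--530.

\bibitem{JLL76}
N. D. Jones, Y. E. Lien, and W. T. Laaser. New problems complete for
nondeterministic log space. \emph{Math. Systems Theory} 10 (1976) 1--17.

\bibitem{Kro67}
M. R. Krom. The decision problem for a class of first-order formulas in which all
disjunctions are binary. \emph{Z. Math. Logik Grundlagen Math.} 13 (1967) 15--20.

\bibitem{KPSXZ26}
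M. Kundu, F. Panolan, S. Saurabh, J. Xue, and M. Zehavi. After ETH: foundations
of subexponential parameterized algorithms. arXiv:2612.03668, 2026.

\bibitem{Pap94}
C. H. Papadimitriou. \emph{Computational Complexity}. Addison-Wesley, 1994.

\bibitem{Yam17}
T. Yamakami. The 2CNF Boolean formula satisfiability problem and the linear space
hypothesis. In \emph{Proc. MFCS 2017}, LIPIcs 83, 62:1--62:14, 2017.

\bibitem{Yam23}
T. Yamakami. The 2CNF Boolean formula satisfiability problem and the linear space
hypothesis. Corrected and extended version of \cite{Yam17}, arXiv:1709.10453.
Statement numbers refer to this full version.

\bibitem{Yam18}
T. Yamakami. State complexity characterizations of parameterized degree-bounded
graph connectivity, sub-linear space computation, and the linear space
hypothesis. arXiv:1811.06336, 2018.

\bibitem{Yam22}
T. Yamakami. Parameterized-NL completeness of combinatorial problems by short
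logarithmic-space reductions and immediate consequences of the linear space
hypothesis. arXiv:2206.10389, 2022.

\end{thebibliography}

\end{document}
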